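\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}_t}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}_T}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ph}{\hat{\mathbf{p}}}
\newcommand{\wt}{\tilde{\mathbf{w}}}
\newcommand{\wh}{\hat{\mathbf{w}}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ts}{\tilde{\sigma}}
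\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1, #2}

\title{A Short Convergence Proof for Local SGD with a Learned Router}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated server that is still learning its clusters has to aggregate with the wrong weights. Almansoori, Horv\'ath and Tak\'a\v{c} state a convergence rate for local SGD in this situation as the main theorem of their work on FLoRAL. We prove that rate, for the same step size and the same averaged iterate, by summing one inequality. The learned weights enter only through a variance, and subtracting a quadratic from the objective makes the inequality telescope. Several hypotheses on the router turn out to be unnecessary. We also show that the explicit finite-time bound accompanying the original theorem is false at its stated step size, and we derive it from the same inequality when the step size is doubled.
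\end{abstract}

\section{Introduction}

In clustered Federated Learning (FL), each cluster has its own model, and a \emph{router} decides how much each client contributes to it. When the router is learned during training, the aggregation weights differ from the true ones. Almansoori, Horv\'ath and Tak\'a\v{c} \cite{floral} call this difference the \emph{aggregation mismatch}. Their main theorem \cite[Theorem 4.5]{floral} says that a squared mismatch of order $t^{-\beta}$ adds a term of order $T^{-1-\beta}$ to the rate of local SGD.

Their proof compares the learned aggregation with the true one at every step. The comparison creates a correlation term and a sum of optimality gaps with coefficients of either sign. Controlling those signs takes lower bounds on the ratios of learned to true weights and a case analysis of the step size. A separate lemma on recursions then gives the rate.

Two observations let us remove these steps. First, in the model of \cite{floral}, all clients estimate the gradient of the same cluster objective. We can therefore run the whole argument with the learned weights, and use the true weights only to bound their Euclidean norm. Second, the step size $1/(\mu(t+s))$ acts on the quadratic part of a $\mu$-strongly convex objective by the exact factor $(t+s-1)/(t+s)$. If that part is kept separate, the descent inequality is already a telescoping sum.

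\paragraph{Contributions}
\begin{enumerate}[topsep=2pt]
    \item We give a short, self-contained proof of the rate in \cite[Theorem 4.5]{floral}, with constants that are explicit at every horizon (Theorem~\ref{thm:main}). It needs neither a uniform router initialization, nor a coordinatewise bound on the mismatch, nor a step size that depends on the cluster proportions.
    \item We show that the parameter dependence of our constants cannot be removed. In particular, the finite-time bound in \cite[Theorem B.10]{floral} is false as stated (Proposition~\ref{prop:lower}).
    \item We prove that finite-time bound for twice the step size, with no larger constants (Theorem~\ref{thm:double}).
\end{enumerate}

\section{Related Work}

\paragraph{Local SGD}
The closest work is \cite{floral}, and we know of no other proof of its theorem. Its argument adapts that of Stich \cite{stich}, from whom we also take the virtual average of the clients. Stich uses uniform weights, a step size four times as large, and four lemmas, the last of which solves a recursion. The bound on client drift in terms of the noise alone is due to Khaled et al.\ \cite{khaled} and Woodworth et al.\ \cite{woodworth}, and we reprove it for learned weights. Wang et al.\ \cite{guide} give a compact treatment of convex objectives with a constant step size. These analyses use fixed weights and other step sizes, so they do not directly give the theorem considered here. Compared with \cite{stich}, we need no Young's inequality in the descent step and no recursion lemma.

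\paragraph{Step Sizes and Averaging}
Separating the quadratic at step size $1/(\mu t)$ is an old idea for explicitly regularized problems. It appears in Pegasos \cite{pegasos} and is closely related to regularized dual averaging \cite{xiao}. We apply it to the quadratic supplied by strong convexity. Telescoping against polynomial weights follows Lacoste-Julien et al.\ \cite{lacoste}, and Zhu \cite{zhu} studies serial SGD with both of the step size scales used below. The sensitivity of $1/t$ schedules to their numerator is well known \cite{nemirovski}.

\paragraph{Other Ingredients}
The three-point inequality \eqref{eq:three} is not new: see Dai and Yan \cite[Lemma 3]{dai}, and \cite{scaffold} for an earlier variant. The variance formula for a weighted average is classical. It is used in \cite{floral} for the true weights and in \cite{kuruzov} to choose weights. One of our lower bounds adapts the piecewise quadratic example of \cite{woodworth}. Our contribution is to combine these tools so that the analysis of the router is no longer needed.

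\section{Preliminary}

\paragraph{Notation}
The theorem concerns one cluster $c$ at a time, so we fix $c$ and omit it. Let $f:\RR^d\to\RR$ be its objective and $\w^*$ the minimizer. Superscripts $k\in\{1,\dots,K\}$ index clients, and $\norm{\cdot}$ is the Euclidean norm. The true and learned aggregation weights are probability vectors $\p,\ph_t\in\RR^K$. We write $\Eh[\bv^k]:=\sum_k \ph_t^k\bv^k$ for aggregation with the learned weights. The history before the gradients of step $t$ are drawn is $\F_t$.

\subsection{Local SGD with a Router}

All clients start at a fixed point $\w_0$ and synchronize every $H$ steps. Given stochastic gradients $\g_t^k$, they update
\begin{equation}\label{eq:alg}
    \w_{t+1}^k=
    \begin{cases}
        \w_t^k-\eta_t\g_t^k, & H\nmid t+1,\\
        \Eh[\w_t^k-\eta_t\g_t^k], & H\mid t+1.
    \end{cases}
\end{equation}
We allow any router for which $\ph_t$ is $\F_t$-measurable and $\ph_{t+1}=\ph_t$ whenever $H\nmid t+1$. This includes the exponential router of \cite{floral}. The weights change only when all clients agree, so the virtual iterate $\wt_t:=\Eh[\w_t^k]$ satisfies
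\begin{equation}\label{eq:virtual}
    \wt_{t+1}=\wt_t-\eta_t\Eh[\g_t^k]\qquad\text{for all }t\ge0.
\end{equation}
For a shift $s$, put $n_t:=t+s$. The output, which is that of \cite[Theorem B.10]{floral}, and its error are
\[
    \wh_T:=\frac{\sum_{t=0}^{T-1}n_t^2\,\wt_t}{\sum_{t=0}^{T-1}n_t^2},
    \qquad
    \err:=\E f(\wh_T)-f(\w^*).
\]

\section{Analysis}

We work under the following assumptions, and write $\kappa:=L/\mu$ and $\ts^2:=\sigma^2\norm{\p}^2$.

\begin{assumption}[Smoothness and strong convexity]\label{ass:f}
For some $0<\mu\le L$ and all $\bv,\w\in\RR^d$,
\[
    \tfrac{\mu}{2}\norm{\bv-\w}^2\le f(\bv)-f(\w)-\inner{\nabla f(\w)}{\bv-\w}\le\tfrac{L}{2}\norm{\bv-\w}^2 .
\]
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{ass:noise}
Given $\F_t$, the errors $\bxi_t^k:=\g_t^k-\nabla f(\w_t^k)$ are centered and independent across $k$, with
$\E[\norm{\bxi_t^k}^2\mid\F_t]\le\sigma^2$ and $\E[\norm{\g_t^k}^2\mid\F_t]\le G^2$.
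\end{assumption}

\begin{assumption}[Decaying mismatch]\label{ass:decay}
For some $D\ge0$ and $\beta\in(0,1)$, we have $\E\norm{\ph_t-\p}_1^2\le D(t+s)^{-\beta}$ for all $t\ge0$.
\end{assumption}

A variance is at most the corresponding second moment, so we may take $\sigma\le G$. Our main result is proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Convergence rate]\label{thm:main}
Let Assumptions \ref{ass:f}--\ref{ass:decay} hold, with $s\ge\max\{3H,4\kappa\}$ and $\eta_t=\frac{1}{\mu(t+s)}$. For every $T\ge1$,
\begin{equation}\label{eq:explicit}
    \err\le\frac{16\ts^2}{\mu T}+\frac{12\sigma^2D}{(1-\beta)\mu T^{1+\beta}}
    +\frac{6s^2G^2+12\kappa H\sigma^2\log(KH)}{\mu T^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:rate}
    \err\le\mathcal{O}\left(\frac{\ts^2}{\mu T}+\frac{G^2D}{\mu T^{1+\beta}}+\frac{G^2\kappa H^2}{\mu T^2}\right).
\end{equation}
The bound \eqref{eq:rate} holds for all $T\ge1$ with a constant depending only on $s$, $\beta$ and $K$. If $\sigma>0$, it holds for all sufficiently large $T$ with the absolute constant $17$.
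\end{theorem}

\paragraph{Relation to the original statement}
With $D=\norm{\ph_0-\p}_1^2$, the bound \eqref{eq:rate} is the conclusion of \cite[Theorem 4.5]{floral}. That theorem requires $s\ge\max\{3H,4\kappa/U_c\}$ for a parameter $U_c\le1$, so all of its shifts are covered. It also requires a uniform initial router and $|\ph_t^k-\p^k|\le|\ph_0^k-\p^k|$, which we do not use. Four points of its statement need interpretation.
\begin{enumerate}[label=(\roman*),topsep=2pt]
    \item The step size is printed as an upper bound, which would allow $\eta_t=0$. We take equality, as the original proof does in \cite[Lemma B.8]{floral}.
    \item The second moment bound is printed for all of $\RR^d$, where it contradicts strong convexity. We impose it at the iterates, as in \cite{stich}.
    \item The original notation has one sample index per round. However, unbiasedness is assumed at every step, and conditional independence across clients is used in \cite[Lemma B.2]{floral} to obtain the factor $\norm{\p}^2$. Assumption~\ref{ass:noise} records both properties.
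    \item With $D=\norm{\ph_0-\p}_1^2$, the decay condition at $t=0$ forces $D=0$. Leaving $D$ free covers this case and also allows a nonzero mismatch.
\end{enumerate}

\paragraph{Finite-time bounds}
For the same step size, \cite[Theorem B.10]{floral} asserts the more precise bound
\begin{equation}\label{eq:claimed}
    \err\le\frac{12\ts^2(T+2s-1)}{\mu T^2}+\frac{48G^2D}{\mu T^{1+\beta}}+\frac{48\kappa H^2G^2}{\mu T^2}
    +\frac{24(s-1+2Ds^{-\beta})s^2G^2}{\mu T^3}.
\end{equation}
This is false, even up to an absolute constant. Its derivation multiplies a recursion for $r_t=\E\norm{\wt_t-\w^*}^2$ by $n_t^2$ and then treats $n_t^2r_{t+1}$ as $n_{t+1}^2r_{t+1}$. The next result, proved in Appendix~\ref{app:lower}, gives counterexamples. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Lower bounds]\label{prop:lower}
There are an absolute constant $c_0>0$ and instances of Theorem~\ref{thm:main} with $\mu=1$ and $G\le3$ as follows.
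\begin{enumerate}[label=(\alph*),topsep=2pt]
    \item For any $\kappa\ge1$ and $s\ge4\kappa$, an instance with $K=H=1$ and $\sigma=D=0$ has $\err\ge\frac{(s-1)^2}{2(T+s)^2}$ for all $T$.
    \item For any large even $T$, an instance with $\kappa=H=2$, $s=8$, $D=0$ and $\ts^2\le1/T$ has $\err\ge c_0T^{-2}\log T$.
    \item For any $\beta\in(0,1)$ and any large even $T$, an instance with $\kappa=H=1$, $s=8$, $D=4$ and $\ts^2=1/T$ has $\err\ge c_0(1-\beta)^{-1}T^{-1-\beta}$.
\end{enumerate}
\end{proposition}

Parts (a) and (b) have one cluster and no mismatch, and each refutes \eqref{eq:claimed}. Part (a) also shows that, when $\sigma=0$, the constant in \eqref{eq:rate} cannot be absolute even as $T\to\infty$. Together, the three parts show that a constant valid for all $T$ under our assumptions must depend on each of $s$, $K$ and $\beta$. A larger step size removes all three obstructions.

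\begin{theorem}[Doubled step size]\label{thm:double}
Let Assumptions \ref{ass:f}--\ref{ass:decay} hold, with $s\ge\max\{3H,4\kappa\}$ and $\eta_t=\frac{2}{\mu(t+s)}$. For every $T\ge1$,
\[
    \err\le\frac{12\ts^2(T+2s-1)}{\mu T^2}+\frac{24\sigma^2D}{\mu T^{1+\beta}}+\frac{48\kappa H\sigma^2}{\mu T^2}+\frac{3(s-1)^3G^2}{\mu T^3}.
\]
In particular, \eqref{eq:claimed} holds for this step size.
\end{theorem}

\section{Conclusion}

The rate of local SGD with a learned router follows from one telescoping inequality, in which the router appears only through $\norm{\ph_t}^2$. The proof also points to two questions that this model leaves open.
\begin{itemize}[topsep=2pt]
    \item If each client differentiates its own loss instead of estimating $\nabla f$, a mismatch creates bias as well as variance. Which routers reduce that bias fast enough to keep the $1/T$ rate?
    \item Does an equally short argument cover clusters that are coupled through a shared base model, as they are in the practical version of FLoRAL?
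\end{itemize}

\begin{thebibliography}{99}
\bibitem{floral} A.~J. Almansoori, S.~Horv\'ath, and M.~Tak\'a\v{c}. Collaborative and efficient personalization with mixtures of adaptors. In \emph{CPAL}, 2025. arXiv:2410.03497.
\bibitem{stich} S.~U. Stich. Local SGD converges fast and communicates little. In \emph{ICLR}, 2019. arXiv:1805.09767.
\bibitem{khaled} A.~Khaled, K.~Mishchenko, and P.~Richt\'arik. Tighter theory for local SGD on identical and heterogeneous data. In \emph{AISTATS}, 2020. arXiv:1909.04746.
\bibitem{woodworth} B.~Woodworth, K.~K. Patel, S.~U. Stich, Z.~Dai, B.~Bullins, H.~B. McMahan, O.~Shamir, and N.~Srebro. Is local SGD better than minibatch SGD? In \emph{ICML}, 2020. arXiv:2002.07839.
\bibitem{guide} J.~Wang et al. A field guide to federated optimization. arXiv:2107.06917, 2021.
\bibitem{pegasos} S.~Shalev-Shwartz, Y.~Singer, N.~Srebro, and A.~Cotter. Pegasos: Primal estimated sub-gradient solver for SVM. \emph{Mathematical Programming}, 127:3--30, 2011.
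\bibitem{xiao} L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{Journal of Machine Learning Research}, 11:2543--2596, 2010.
\bibitem{lacoste} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem{zhu} S.~Zhu. Stochastic gradient descent algorithms for strongly convex functions at $O(1/T)$ convergence rates. arXiv:1305.2218, 2013.
\bibitem{nemirovski} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.
\bibitem{dai} S.~Dai and M.~Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302, 2026.
\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020.
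\bibitem{kuruzov} I.~Kuruzov, D.~Vishovan, K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov. Asking the crowd the right question: Bias-cancelling weights for federated learning. arXiv:2610.04671, 2026.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

Translate so that $\w^*=\bm{0}$ and $f(\w^*)=0$. Divide $f$, $\g_t^k$, $\sigma$ and $G$ by $\mu$, and multiply $\eta_t$ by $\mu$. This preserves the iterates and divides both sides of each bound by $\mu$. We may therefore assume $\mu=1$, $L=\kappa$ and $\eta_t=a/n_t$ with $a\in\{1,2\}$. Then $n_t\ge4$ and $\eta_t\le1/(2\kappa)$. Define
\[
    h(\w):=f(\w)-\tfrac12\norm{\w}^2,\qquad r_t:=\E\norm{\wt_t}^2,\qquad e_t:=\E h(\wt_t).
\]
The function $h$ is convex and $\kappa$-smooth, with $h(\bm0)=0$ and $\nabla h(\bm0)=\bm0$, so $e_t\ge0$. Strong convexity gives $r_0\le\norm{\nabla f(\w_0)}^2\le G^2$.

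We use one textbook fact \cite[Theorem 2.1.5]{nesterov}. If $\phi$ is convex and $\kappa$-smooth, then its Bregman divergence $B_\phi(\bv,\w):=\phi(\bv)-\phi(\w)-\inner{\nabla\phi(\w)}{\bv-\w}$ satisfies
\begin{equation}\label{eq:fact}
    \tfrac1{2\kappa}\norm{\nabla\phi(\bv)-\nabla\phi(\w)}^2\le B_\phi(\bv,\w)\le\tfrac\kappa2\norm{\bv-\w}^2 .
\end{equation}
The upper bound is smoothness. For the lower bound, put $\bu=(\nabla\phi(\bv)-\nabla\phi(\w))/\kappa$ and observe that
$0\le B_\phi(\bv-\bu,\w)=B_\phi(\bv-\bu,\bv)+B_\phi(\bv,\w)-\kappa\norm{\bu}^2\le B_\phi(\bv,\w)-\frac\kappa2\norm{\bu}^2$.

\subsection{Bounding one step}

\begin{lemma}[Descent]\label{lem:descent}
Let $b_t:=2\ts^2+2\sigma^2Dn_t^{-\beta}+2\kappa H\sigma^2\eta_t$. Then
\begin{equation}\label{eq:descent}
    r_{t+1}\le(1-\eta_t)^2r_t-2\eta_t(1-\eta_t)e_t+\eta_t^2b_t .
\end{equation}
\end{lemma}

\begin{proof}
Write $\eta=\eta_t$. Since $\nabla f(\w)=\w+\nabla h(\w)$, equation \eqref{eq:virtual} reads
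\[
    \wt_{t+1}=(1-\eta)\wt_t-\eta\Eh[\nabla h(\w_t^k)]-\eta\Eh[\bxi_t^k].
\]
Given $\F_t$, the vector $\Eh[\bxi_t^k]$ is centered and has second moment at most $\sigma^2\norm{\ph_t}^2$. Expanding the square and applying Jensen's inequality to $\Eh$ gives
\[
    r_{t+1}\le(1-\eta)^2r_t
    +\E\,\Eh\Big[\eta^2\norm{\nabla h(\w_t^k)}^2-2\eta(1-\eta)\inner{\nabla h(\w_t^k)}{\wt_t}\Big]
    +\eta^2\sigma^2\E\norm{\ph_t}^2 .
\]
For all $\bv,\w$, the bounds \eqref{eq:fact} give
\begin{equation}\label{eq:three}
    \inner{\nabla h(\w)}{\bv}=h(\bv)+B_h(\bm0,\w)-B_h(\bv,\w)
    \ge h(\bv)+\tfrac1{2\kappa}\norm{\nabla h(\w)}^2-\tfrac\kappa2\norm{\bv-\w}^2 .
\end{equation}
Insert this with $\w=\w_t^k$ and $\bv=\wt_t$. The squared gradients get a nonpositive coefficient, because $\eta\le(1-\eta)/\kappa$. With the drift $V_t:=\E\,\Eh\norm{\w_t^k-\wt_t}^2$, we obtain
\[
    r_{t+1}\le(1-\eta)^2r_t-2\eta(1-\eta)e_t+\eta\kappa V_t+\eta^2\sigma^2\E\norm{\ph_t}^2 .
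\]
Since $\norm{\ph_t}^2\le2\norm{\p}^2+2\norm{\ph_t-\p}_1^2$, the last term is at most $\eta^2(2\ts^2+2\sigma^2Dn_t^{-\beta})$.

It remains to show $V_t\le2H\sigma^2\eta_t^2$. Adding \eqref{eq:fact} for $f$ in both orders gives
$\norm{\nabla f(\bv)-\nabla f(\w)}^2\le\kappa\inner{\nabla f(\bv)-\nabla f(\w)}{\bv-\w}$.
As $\eta_t\le2/\kappa$, the map $\Phi_t(\w):=\w-\eta_t\nabla f(\w)$ is therefore $1$-Lipschitz. A weighted mean minimizes the weighted squared distance to the points, so for $H\nmid t+1$,
\[
    V_{t+1}\le\E\,\Eh\norm{\Phi_t(\w_t^k)-\eta_t\bxi_t^k-\Phi_t(\wt_t)}^2\le V_t+\eta_t^2\sigma^2 .
\]
The drift is zero at the start of each round. Within a round, the step sizes differ by a factor of at most $1+H/s\le4/3$. Hence $V_t\le\frac{16}{9}H\sigma^2\eta_t^2$.
\end{proof}

\subsection{Convergence rates}

Since $s-1\ge3s/4$, we have $\sum_{t<T}n_t^2\ge\int_0^T(x+s-1)^2\,dx\ge T(T+s)^2/3$. Convexity of $f$ then gives
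\begin{equation}\label{eq:jensen}
    \err\le\frac{3}{T(T+s)^2}\sum_{t<T}n_t^2\left(\tfrac12r_t+e_t\right).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\eta_t=1/n_t$. Multiplied by $n_t^2=(n_{t+1}-1)^2$, inequality \eqref{eq:descent} becomes
\[
    (n_{t+1}-1)^2r_{t+1}+2(n_t-1)e_t\le(n_t-1)^2r_t+b_t .
\]
This telescopes. With $M:=s^2G^2+\sum_{t<T}b_t$, its partial sums give
\[
    (n_t-1)^2r_t\le M\quad(0\le t\le T),\qquad 2\sum_{t<T}(n_t-1)e_t\le M .
\]
Because $n_t^2\le2(n_t-1)^2$, the sum in \eqref{eq:jensen} is at most $TM+(T+s)M$. Thus
\[
    \err\le 6M/T^2 .
\]
To evaluate $M$, use $\sum_{t<T}n_t^{-\beta}\le T^{1-\beta}/(1-\beta)$ and
\[
    \sum_{t<T}\frac1{n_t}\le\log\Big(1+\frac{T}{s-1}\Big)\le\log(KH)+\frac{T}{3\kappa KH}.
\]
The last step uses $s-1\ge3\kappa$ and $\log(1+x)\le\log m+x/m$ for $m\ge1$. Finally, $\norm{\p}^2\ge1/K$ gives $\sigma^2/K\le\ts^2$, so
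\[
    M\le\tfrac83\ts^2T+\frac{2\sigma^2DT^{1-\beta}}{1-\beta}+s^2G^2+2\kappa H\sigma^2\log(KH).
\]
This proves \eqref{eq:explicit}. The bound \eqref{eq:rate} follows from $\sigma\le G$, $\kappa H^2\ge1$ and $\log(KH)\le H(1+\log K)$. If $\sigma>0$, the last two terms of \eqref{eq:explicit} are $o(\ts^2/T)$, which gives the constant $17$ for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
Here $\eta_t=2/n$ with $n=n_t$. Multiplying \eqref{eq:descent} by $n^3$ and using $n\ge4$,
\[
    n^3r_{t+1}\le n(n-2)^2r_t-4n(n-2)e_t+4nb_t
    \le(n-1)^3r_t-n^2\left(\tfrac12r_t+e_t\right)+4nb_t .
\]
This also telescopes, so the sum in \eqref{eq:jensen} is at most
\[
    (s-1)^3G^2+4\sum_{t<T}n_tb_t
    \le(s-1)^3G^2+4\ts^2T(T+2s-1)+8\sigma^2DT(T+s)^{1-\beta}+16\kappa H\sigma^2T .
\]
Substitute into \eqref{eq:jensen} and use $T+s\ge T$ in the denominators.
\end{proof}

\paragraph{Discussion}
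Assumption~\ref{ass:decay} was used once, to bound $\E\norm{\ph_t}^2$. Without it, $\norm{\ph_t}\le1$ lets us take $b_t=\sigma^2+2\kappa H\sigma^2\eta_t$. In the original units, every router then achieves $\err\le6\sigma^2/(\mu T)+o(1/T)$ at the step size of Theorem~\ref{thm:main}. So the term of order $G^2\log(KC)/(\mu T)$ in \cite[Theorem B.9]{floral}, where $C$ is the number of clusters, can be replaced by one of order $\sigma^2/(\mu T)$.

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Take $f(\w)=\frac12(w_1^2+\kappa w_2^2)$, exact gradients, $\w_0=(1,0)$ and $G=1$. The first coordinate of $\wt_t$ is
$\prod_{j<t}(1-1/n_j)=(s-1)/(t+s-1)$.
Hence the first coordinate of $\wh_T$ is at least $(s-1)/(T+s)$.

\medskip
In the other two parts we use that, for even $T$, the times $t\ge T/2$ carry at least half of the weight in $\wh_T$.

\medskip
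(b) Let $d=\lceil\log T\rceil$ and $f(\w)=\frac12\norm{\w}^2+\frac12\norm{\w_+}^2$, where $\w_+$ is the coordinatewise positive part. Take $\w_0=\bm0$, uniform weights $\ph_t=\p$, and independent errors that are uniform on the $2d$ signed standard basis vectors. Then $\sigma=1$ and $\ts^2=1/K$. Since $\norm{\w-\eta_t\nabla f(\w)}\le(1-\eta_t)\norm{\w}$, the iterates stay in the unit ball, and $G=3$ is valid.

Before any averaging, the rescaled iterates $\z_t^k:=(t+7)\w_t^k$ follow
\[
    \z_{t+1}^k=\z_t^k-\frac{(\z_t^k)_+}{t+7}-\bxi_t^k .
\]
Fix $T$ and let $K\to\infty$. Suppose the common iterate $\z_{2j}$ tends in probability to $-y_j\bm1$ with $y_j\in[0,1]$, as it does for $y_0=0$. After one step, $\z_{2j+1}^k$ equals $-y_j\bm1-\bxi_{2j}^k$ up to a common error that tends to zero. Each coordinate of $(-y_j\bm1-\bxi_{2j}^k)_+$ has mean $(1-y_j)/(2d)$. By the law of large numbers and induction, $(t+7)\wt_t\to-y_{\lfloor t/2\rfloor}\bm1$ in probability, where
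\[
    y_{j+1}=y_j+\frac{1-y_j}{4d(j+4)},
    \qquad\text{and so}\qquad
    1-y_j\le\exp\Big(-\frac1{4d}\log\frac{j+4}{4}\Big).
\]
Since $1-e^{-1/4}>1/5$, for large $T$ we have $y_{\lfloor t/2\rfloor}\ge1/5$ whenever $t\ge T/2$. Every coordinate of the limit of $\wh_T$ is then at most $-1/(10(T+7))$. The iterates are bounded, so $\lim_{K\to\infty}\err\ge d/(200(T+7)^2)$. A sufficiently large $K\ge T$ gives the claim.

\medskip
(c) Take $f(w)=w^2/2$, $w_0=0$, $K=T$, uniform $\p$, and independent errors uniform on $\{-1,1\}$. The iterates stay in $[-1,1]$, so $\sigma=1$ and $G=2$ are valid. Let
\[
    \ph_t=(1-\epsilon_t)\p+\epsilon_t(1,0,\dots,0),\qquad\epsilon_t=n_t^{-\beta/2},
\]
which satisfies Assumption~\ref{ass:decay} with $D=4$. The aggregated errors $\zeta_t:=\Eh[\bxi_t^k]$ are independent and centered, with variance at least $\epsilon_t^2$. By \eqref{eq:virtual}, $(t+7)\wt_t=-\sum_{j<t}\zeta_j$. Each $-\zeta_j$ with $j<T/2$ therefore enters $\wh_T$ with coefficient at least $1/(2(T+7))$. For $T$ large in terms of $\beta$,
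\[
    \err\ge\frac1{8(T+7)^2}\sum_{j<T/2}(j+8)^{-\beta}\ge\frac{T^{1-\beta}}{32(1-\beta)(T+7)^2}. \qedhere
\]
\end{proof}

\end{document}
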